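# Acyclic directed graphs with few hidden variables as perfect maps of graphoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a graphoid, given by its fast closure, is represented exactly by an acyclic directed graph (DAG) with at most $k$ hidden variables. A necessary and sufficient condition is given for every $k$. It can be tested on a single ordering of the variables, which is found without backtracking. The problem is solved in time $f(k)$ times a polynomial in the size of the fast closure, with degree independent of $k$. It is polynomial when the number of hidden variables is unrestricted, and NP-complete when $k$ is part of the input.

**Key words:** Conditional independence models, Fast closure, Perfect map, Hidden variables, Fixed-parameter tractability.

## 1 Introduction

A graph describes an independence model completely only when it is a perfect map. Baioletti, Busanello and Vantaggi [1] looked for perfect maps of the graphoid closure $\bar J$ of a set $J$ of statements, working on the fast closure $J_*$, the set of maximal triples of $\bar J$. By their Proposition 4, a perfect DAG exists if there is an ordering in which, for every $(A,B,C)\in J_*$, the set $A\cup B\cup C$ is an initial segment and $C$ precedes $A$ or $B$. They later obtained a necessary and sufficient condition [2] and a further algorithm [3]. Models listed in full had been treated in [20].

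These results concern DAGs on the observed variables, and many models acquire a perfect map only when hidden variables are allowed. Such models are described by maximal ancestral graphs [16], for which equivalence and identification have been studied in depth [13, 17, 22]. An ancestral graph, however, does not tell how many hidden variables are needed. That number has been studied for pairwise marginal independences [12, 19]. There it is governed by edge clique cover, which is NP-complete [10] and fixed-parameter tractable [9].

Here we treat arbitrary graphoids. Theorem 1 characterizes those having a perfect map with at most $k$ hidden variables; the problem of [1–3] is the case $k=0$. Theorem 2, the main result, shows that this property is fixed-parameter tractable in $k$. Theorem 3 shows that the dependence on $k$ cannot be polynomial unless P = NP. The input is always $J_*$, which may be much larger than $J$. Hidden variables are marginalized and never conditioned upon.

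Sections 2 and 3 collect the tools on graphoids and graphs. Section 4 introduces admissible orderings, Section 5 contains the theorems, and Section 6 gives the algorithm.

## 2 Graphoid

Let $|S|=n$, and let $S^{(3)}$ be the set of triples $\theta=(A,B,C)$ of disjoint subsets of $S$ with $A,B\neq\emptyset$. The *support* of $\theta$ is $X=A\cup B\cup C$. For $J\subseteq S^{(3)}$, $\bar J$ is the closure of $J$ under symmetry, decomposition, weak union, contraction and intersection [14].

We write $\theta_1\sqsubseteq\theta_2$ if $\theta_1$ follows from $\theta_2$ by the first three rules. By [1, Proposition 1], this means that $C_2\subseteq C_1\subseteq X_2$ and, possibly after exchanging $A_2$ and $B_2$, that $A_1\subseteq A_2$ and $B_1\subseteq B_2$. The *fast closure* $J_*$ consists of the $\sqsubseteq$-maximal triples of $\bar J$, transposes included, and $m=|J_*|$. Membership in $\bar J$ can thus be tested in time $O(nm)$.

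*Composition* is the rule deriving $(A,B\cup B',C)$ from $(A,B,C)$ and $(A,B',C)$. Consider the following condition.

**P1.** If $\theta_1,\theta_2\in J_*$, $C=C_1\cup C_2\subseteq X_1\cap X_2$, and $A_1\cap A_2$, $B_1\setminus C$, $B_2\setminus C$ are nonempty, then $\tau=(A_1\cap A_2,(B_1\cup B_2)\setminus C,C)\in\bar J$.

**Proposition 1.** *If $\bar J$ is closed under composition, then P1 holds. If P1 holds and $(u,v,W),(u,w,W)\in\bar J$, then $(u,\{v,w\},W)\in\bar J$.*

*Proof.* The first claim follows from $(A_1\cap A_2,B_i\setminus C,C)\sqsubseteq\theta_i$. For the second, take $\theta_1,\theta_2\in J_*$ above the two triples, with $u\in A_1\cap A_2$. Then $C\subseteq W\subseteq X_1\cap X_2$ and P1 applies. The support of $\tau$ contains $X_1\cap X_2$, so $(u,\{v,w\},W)\sqsubseteq\tau$. □

Two distinct variables are *separable* if some triple of $J_*$ has one in $A$ and the other in $B$. We write $u\preceq v$ if every support of a triple of $J_*$ that contains $v$ also contains $u$. Two inseparable variables are *spouses* if they are $\preceq$-incomparable, and *tied* if $u\preceq v\preceq u$. The set of spouses of $v$ is $sp(v)$.

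## 3 Graphs

In a DAG, $pa(v)$ is the set of parents of $v$, and $fa(v)=pa(v)\cup\{v\}$. The set $an(\cdot)$ of ancestors includes its arguments, and $X$ is *ancestral* if $an(X)=X$.

**Definition 1.** *For a DAG $D$ on $S\cup H$, with $H\cap S=\emptyset$, let $I(D)$ be the set of triples of $S^{(3)}$ that are d-separated in $D$. If $I(D)=\bar J$, then $D$ is a* perfect map with hidden nodes $H$.

The model $I(D)$ is a graphoid closed under composition [14].

Define a DAG $G$ on $S$ by setting $u\to v$ if $D$ has a directed path from $u$ to $v$ whose inner nodes are hidden. The *label* $L(v)$ is the set of hidden nodes having such a path to $v$. From now on $pa$, $fa$ and $an$ refer to $G$.

A *chain* is a sequence $x_0,\dots,x_r$ in $S$, $r\ge0$, in which consecutive labels meet. Nodes $u,v$ are *joined* if a chain inside $an(u,v)$ leads from $u$ to $v$. For ancestral $X$, let $D^X$ be the undirected graph on $X$ in which $p\ne q$ are adjacent if some chain in $X$ has $p\in fa(x_0)$ and $q\in fa(x_r)$.

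**Lemma 1.** *$(A,B,C)\in I(D)$ if and only if $C$ separates $A$ from $B$ in $D^X$, where $X=an(A\cup B\cup C)$.*

*Proof.* By [11], d-separation is separation in the moral graph of the ancestors of $A\cup B\cup C$ in $D$. It suffices to show that the edges of $D^X$ are the pairs linked in this moral graph by a path with hidden inner nodes.

Every moral edge lies in $fa(x)\cup L(x)$ for some $x\in X$, so such a path yields a chain. Conversely, if $L(x)=\emptyset$, then $fa(x)$ is complete in the moral graph. Otherwise $L(x)$ is connected there, and each node of $fa(x)$ has a neighbour in it. □

We therefore identify $D$ with $(G,L)$, and may take the hidden nodes to be roots, as in [6]. By Lemma 1, every triple of $I(D)$ follows by decomposition from one with ancestral support: enlarge $A$ to the nodes reachable from it in $D^X-C$, and $B$ to the rest of $X\setminus C$.

**Lemma 2.** *Let $D$ be a perfect map.*

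1. *The supports of $J_*$ are ancestral, so $u\in an(v)$ implies $u\preceq v$.*
2. *Nodes $u,v$ are inseparable if and only if they are adjacent in $D^{an(u,v)}$.*
3. *Suppose that $I(D')\subseteq I(D)$, and that each support $X$ of $J_*$ is ancestral for $D'$ with $D'^X\subseteq D^X$. Then $D'$ is perfect.*

*Proof.* The first claim follows from the preceding remark and maximality. The second holds because $D^X$ grows with $X$. In the third, Lemma 1 gives $J_*\subseteq I(D')$. □

## 4 Admissible orderings

For an ordering $\pi$ of $S$, let $G_\pi$ have the arc $u\to v$ when $u,v$ are inseparable, $u\preceq v$, and $u$ precedes $v$. The supports of $J_*$ are ancestral in $G_\pi$.

**Definition 2.** *The ordering $\pi$ is* admissible *if, for all inseparable $u,v$:*

1. *if $u\preceq v$ and $v\not\preceq u$, then $u$ precedes $v$;*
2. *if $u,v$ are tied and $u$ precedes $v$, then $u$ is inseparable from every other node of $pa(v)\cup sp(v)$.*

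**Proposition 2.** *An admissible ordering can be found in polynomial time, if one exists. Any two are connected by exchanges of consecutive nodes that preserve admissibility.*

*Proof.* Call $v\in W$ *removable from $W$* if two conditions hold:

- no $w\in W$ inseparable from $v$ has $v\preceq w\not\preceq v$;
- each $u\in W$ tied with $v$ is inseparable from every other node $w$ that is inseparable from $v$ and satisfies $w\in W$ or $v\not\preceq w$.

Then $\pi$ is admissible exactly when each $\pi_i$ is removable from $\{\pi_1,\dots,\pi_i\}$. Removability persists when $W$ shrinks, so $\pi$ can be built greedily from the end. For the same reason, the last node of one admissible ordering can be moved step by step to the end of another. Induction completes the proof. □

Fix an admissible $\pi$ and let $G=G_\pi$. Let $K(v)$ be the largest subset $K$ of $pa(v)$ such that every $x\in K$ has $pa(x)\subseteq pa(v)$ and $sp(x)\subseteq K\cup sp(v)$. It is computed by repeatedly deleting the nodes that violate this.

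We write $u\lhd v$, and say that $u$ is *below* $v$, if $u\in K(v)$. This is a form of the invisible arcs of [21]. We have

$$u\lhd v,\quad y\in sp(u)\quad\Longrightarrow\quad y\lhd v\ \text{ or }\ y\in sp(v).\tag{1}$$

If $u\lhd v$, then $K(u)\cup K(v)$ has the property defining $K(v)$. Hence $\lhd$ is transitive.

**Definition 3.** *A labelling $L$ is a* cover *for $\pi$ if:*

**C1.** *whenever $u$ precedes $v$ and their labels meet, either they are spouses, or $u\lhd v$ and $L(u)\subseteq L(v)$;*

**C2.** *any two spouses are joined.*

One hidden node for each pair of spouses gives a cover. We denote the resulting DAG by $N$.

**Lemma 3.** *If $L$ is a cover and $D=(G_\pi,L)$, then $D^X=N^X$ for all ancestral $X$. Moreover, in a shortest chain joining two spouses, consecutive nodes are spouses.*

*Proof.* C2 gives $N^X\subseteq D^X$. If consecutive nodes of a chain are distinct and are not spouses, then one has its family and its label contained in those of the other, and it can be dropped. This gives $D^X\subseteq N^X$. For spouses $a,b$, the dropped node cannot be $a$ or $b$, since these have no child in $an(a,b)$. □

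A perfect map $(G,L)$ is *maximal* if it does not stay perfect when an arc is added to $G$ or an element of $H$ is added to a label.

**Proposition 3.** *Let $(G,L)$ be a maximal perfect map and $\pi$ a topological ordering of $G$. Then $\pi$ is admissible, $G=G_\pi$, and $L$ is a cover.*

*Proof.* Let $u\preceq v$ be inseparable, with $v\notin an(u)$. Then $v$ has no child in $an(u,v)$, so some chain in $an(u,v)$ ends at $v$ and has $u\in fa(x_0)$. Adding $u\to v$ therefore leaves each support $X$ ancestral and $D^X$ unchanged. By Lemma 2 and maximality, the arc is present. Hence the arcs of $G$ connect exactly the comparable inseparable pairs, $G=G_\pi$, and the first condition of Definition 2 holds.

Spouses $a,b$ have no child in $an(a,b)$, so Lemma 2 gives C2.

Let $u\to v$ be tied, and let $w\ne u$ lie in $pa(v)\cup sp(v)$. A support $X$ containing $u,w$ contains $v$, so $u,w$ are adjacent in $D^X$. Thus they are inseparable, and $\pi$ is admissible.

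Nodes whose labels meet are inseparable. For C1 it therefore suffices to consider the set $\Delta$ of parents of $v$ whose labels meet $L(v)$. For $x\in\Delta$, adding $pa(x)$ to $pa(v)$ and $L(x)$ to $L(v)$ changes no ancestral set and no $D^X$. So both inclusions already hold.

Let $y\in sp(x)$. Replacing $x$ by $v$ in a chain joining $x$ to $y$ shows that $v,y$ are joined, hence inseparable. Since $y$ is not a descendant of $v$, it is a spouse or a parent of $v$. In the latter case the chain lies in $an(v)$, and induction along it gives $y\in\Delta$. Hence $\Delta\subseteq K(v)$. □

Equivalent ancestral graphs with fewest bidirected edges are connected by arc reversals [22]. The next result shows that reversals cost no hidden nodes.

**Proposition 4.** *If $\bar J$ has a perfect map with hidden nodes $H$, then every admissible $\pi$ has a cover $L$ with hidden nodes $H$ such that $(G_\pi,L)$ is perfect.*

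*Proof.* By Propositions 2 and 3, we may assume the claim for $\pi$, with map $D$, and prove it for the admissible ordering $\pi'$ obtained by exchanging consecutive nodes $u,v$. Any perfect map $(G_{\pi'},L')$ suffices, because enlarging it to a maximal one adds no arc.

If $u,v$ are not tied, then $G_{\pi'}=G_\pi$. Otherwise let $u\to v$ in $G_\pi$. Admissibility of both orderings gives $pa(v)=fa(u)$ and $sp(u)=sp(v)=:P$. We construct $D'=(G_\pi,L')$ with $L'(u)=L'(v)$ such that:

- (α) spouses whose $L$-labels meet are joined under $L'$;
- (β) $D'^X\subseteq D^X$ for every support $X$ of $J_*$.

By (α) and Lemma 3, $I(D')\subseteq I(D)$, so $D'$ is perfect by Lemma 2. Reversing an arc whose ends have otherwise the same parents preserves d-separation [4], and this gives the claim.

Put $\lambda=L(u)$ and $\mu=L(v)$. If $P=\emptyset$, give $u,v$ empty labels. If $\lambda$ meets $\mu$, give both the label $\lambda\cup\mu$; here (β) holds since a support contains both nodes or neither.

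In the remaining case $\lambda,\mu$ are disjoint and nonempty. By C1, a node $t\notin P$ whose label meets $\lambda\cup\mu$ is of one of two sorts:

- *lower*: $t$ precedes $v$, $fa(t)\subseteq fa(u)$, and $L(t)$ lies in $\lambda$ or in $\mu$;
- *upper*: $t$ follows $u$, $fa(u)\subseteq pa(t)$, and $L(t)\cap(\lambda\cup\mu)$ is $\lambda$, $\mu$ or $\lambda\cup\mu$.

Obtain $L'$ by exchanging $\lambda$ and $\mu$ in the labels of the upper nodes.

For (α), the only case to check has $a$ upper, $b$ not upper, and their labels meeting in $\lambda\cup\mu$. Lower nodes are parents of $a$, so $b\in P$. Choose $t\in\{u,v\}$ with $L(t)\subseteq L'(a)$. Apart from $t$, a shortest chain joining $t$ to $b$ lies in $an(u,b)$, which has no upper node. Replace $t$ by $a$ in this chain.

For (β), nothing changes unless $u,v\in X$. If $X$ also meets $P$, all its nodes whose labels meet $\lambda\cup\mu$ are already connected by $L$-chains in $X$, and (β) follows.

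Otherwise take a shortest $L'$-chain producing an edge of $D'^X$. If all its nodes are lower, the edge lies in $fa(u)$. If only some are, a lower node is next to an upper one and could be dropped. If none is, the chain is also an $L$-chain. □

## 5 Perfect map

For an admissible $\pi$, consider two further conditions.

**P2.** For every $(A,B,C)\in J_*$ with support $X$, no edge of $N^X$ connects $A$ to $B$.

**P3.** For all separable $u,v$, we have $(u,v,an(u,v)\setminus\{u,v\})\in\bar J$.

**Theorem 1.** *If no admissible ordering exists, then $\bar J$ has no perfect map, with or without hidden nodes. Otherwise let $\pi$ be any admissible ordering.*

1. *$\bar J$ has a perfect map with some set of hidden nodes if and only if P1–P3 hold. This can be tested from $J_*$ in polynomial time.*
2. *$\bar J$ has a perfect map with at most $k$ hidden nodes if and only if P1–P3 hold and $\pi$ has a cover $L$ with at most $k$ hidden nodes. In that case $(G_\pi,L)$ is such a map.*

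*Proof.* The first assertion follows from Proposition 3. By Proposition 4 and Lemma 3, it remains to show that $N$ is perfect if and only if P1–P3 hold. These conditions require $O(m^2+n^2)$ membership tests and $m$ graph computations. Their necessity follows from Proposition 1 and Lemmas 1 and 2.

Conversely, P2 gives $\bar J\subseteq I(N)$. The other inclusion is an instance of the pairwise Markov theorem of [18], and we give a direct argument. We claim that $(u,v,X\setminus\{u,v\})\in\bar J$ whenever $X$ is ancestral and $u,v$ are nonadjacent in $N^X$. Use induction on $|X|$, and then on how many of $u,v$ have a child in $X$.

If $X=an(u,v)$, apply P3. Otherwise let $w$ be the last node of $X\setminus an(u,v)$. It has no child in $X$, so its neighbours in $N^X$ are mutually adjacent. We may thus assume that $u,w$ are nonadjacent. Put $W=X\setminus\{u,v,w\}$. By induction, $(u,v,W)\in\bar J$.

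If $v$ has no child in $X$, induction gives $(u,w,W)\in\bar J$. If it has one, induction gives $(u,w,W\cup\{v\})\in\bar J$. Proposition 1 or contraction then yields $(u,\{v,w\},W)\in\bar J$, and weak union proves the claim.

Repeated intersection now gives every triple of $I(N)$ with ancestral support, and decomposition gives the rest. □

In particular, under P1–P3, hidden nodes are needed exactly when there are spouses. The hypothesis of [1, Proposition 4] makes the supports nested, and so excludes spouses.

*Example 1.* Let $J=\{(\{1,2\},\{4\},\emptyset),(\{1\},\{3,4\},\emptyset)\}$, which equals $J_*$ up to transposition. The nodes $2,3$ are spouses, so no DAG on $S$ is perfect. The DAG $1\to2\leftarrow h\to3\leftarrow4$ is.

Now take $r$ copies of this DAG, with all arcs from the observed nodes of earlier copies to those of later ones. The resulting model has $r$ disjoint pairs of spouses, yet one hidden node common to all of them is a cover. So the minimum is not the edge clique cover number of the spouse graph.

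**Theorem 2.** *There is a computable function $f$ such that, given $J_*$ and $k$, one can decide in time $f(k)(n+m)^{O(1)}$ whether $\bar J$ has a perfect map with at most $k$ hidden nodes, and build one if it does. The exponent does not depend on $k$.*

The proof occupies Section 6. We first show that the factor $f(k)$ cannot be made polynomial unless P = NP, adapting a reduction of [10].

**Theorem 3.** *Given a fast closure $J_*$ and an integer $k$, it is NP-complete to decide whether $\bar J$ has a perfect map with at most $k$ hidden nodes.*

*Proof.* Membership in NP follows from Theorem 1, since $n^2$ hidden nodes always suffice for a cover.

Three-colourability is NP-complete for graphs $\Gamma$ of maximum degree at most four [8]. Deleting a vertex whose neighbourhood is contained in that of another preserves the chromatic number $\chi$. So assume that $\Gamma$ has $q\ge2$ vertices and no such vertex, and put $t=q^2+1$.

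Let $S$ consist of $V(\Gamma)$, $W=\{w_1,\dots,w_t\}$ and $z_1,\dots,z_t$. Draw the following arcs:

- $w_i\to w_j$ and $z_i\to z_j$ for $i<j$;
- $w_i\to z_j$ for $j\le i$;
- all arcs from $W$ to $V(\Gamma)$.

Add a hidden parent for each pair $\{z_j,v\}$ with $v\in V(\Gamma)$, and for each nonadjacent pair of $\Gamma$. Let $J=I(D)$. By Lemma 1, $J$ contains:

- for $1\le i<t$, the triple $(\{w_1,\dots,w_i\},\{z_{i+1},\dots,z_t\},\{w_{i+1},\dots,w_t,z_1,\dots,z_i\})$;
- every $(A,B,W)$ such that all pairs in $A\times B$ are edges of $\Gamma$.

Every triple of $J$ with ancestral support is $\sqsubseteq$ one of these. Indeed, if it separates some $w_i$ from some $z_j$, its support contains $z_i$ and hence no vertex of $\Gamma$. If it separates vertices of $\Gamma$, its support contains no $z_j$, and its vertices of $\Gamma$ split along the components of the complement of $\Gamma$. By the degree bound the list has polynomial size, so $J_*$ is computable in polynomial time.

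The list and the assumption on neighbourhoods show that the spouses are exactly the pairs with a hidden parent. By Proposition 3, the observed part of $D$ is $G_\pi$ for an admissible $\pi$.

In any cover the labels of the $z_j$ are disjoint, since $w_i\in pa(z_i)\setminus pa(z_j)$ for $i<j$. By Lemma 3, $L(z_j)$ meets $L(v)$ for each $v\in V(\Gamma)$. Adjacent vertices of $\Gamma$ have disjoint labels. Thus $|L(z_j)|\ge\chi$, and at least $t\chi$ hidden nodes are needed.

One hidden node for each $z_j$ and each colour class, and one for each nonadjacent pair, give a cover with at most $t\chi+q^2$ hidden nodes. Hence $k=3t+q^2$ suffices exactly when $\chi\le3$. □

## 6 Search for a cover

Let $\pi$ be admissible, assume P1–P3, and let $k\ge1$; the case $k=0$ is immediate. Put $[k]=\{1,\dots,k\}$. "Bounded" will mean bounded by a computable function of $k$.

We use iterative compression [15]. A cover with too many hidden nodes arranges the variables into boundedly many sequences of cells. We locate boundedly many cells that outline a better cover, distribute the other cells by Dilworth's theorem, and then repair the labels.

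### 6.1 A reference cover

Let $U$ be the set of nodes with a spouse. Labels in $U$ are nonempty, and by Lemma 3 the others can be erased. For an initial segment $V$ of $U$, a *cover of $V$* gives nonempty labels to exactly the nodes of $V$ and satisfies C1 and C2 for pairs in $V$. Covers restrict to initial segments. Below, all nodes belong to $V$.

Two nodes are *compatible* if they are equal, spouses, or $\lhd$-comparable. A symmetric relation is *safe* if $p,q$ are compatible whenever it connects them by a path inside $an(p,q)$. A labelling is safe if the relation "the labels meet" is safe.

The spouse relation is safe. Indeed, such distinct $p,q$ are inseparable because $N$ is perfect, and an arc $p\to q$ would put a spouse of $q$ in $an(q)$.

**Lemma 4.** *Let $F$ be a safe relation. Suppose that any distinct nodes not related by $F$ whose labels meet can be named $u,v$ so that $u\lhd v$ and $L(u)\subseteq L(v)$. Then $L$ is safe. In particular, covers are safe.*

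*Proof.* Take joined incompatible nodes $p,q$, with $p$ preceding $q$ and as late as possible, and a shortest chain joining them. Some step $u\lhd v$ is not in $F$, and $L(u)\subseteq L(v)$. The node $u$ is not inner, since it could be dropped, and it is not $q$. So $u=p$ and $v\in an(q)$.

Now $v,q$ are joined, hence compatible by the choice of $p$. Thus $p\lhd v\unlhd q$, a contradiction. □

A safe labelling with nonempty labels that satisfies C2 can be *saturated* to a cover: while $u\lhd v$ and their labels meet, add $L(u)$ to $L(v)$. This changes no connection by chains within an ancestral set.

A cover is *flat* if the labels of any two spouses meet.

**Lemma 5.** *A cover with boundedly many hidden nodes can be enlarged to a flat cover with boundedly many hidden nodes.*

*Proof.* Whether two nodes are joined depends only on their signatures $(L(u),\{L(x):x\in an(u)\})$. For each pair of signatures carried by two spouses, add a new hidden node to all nodes with either signature. Any two such nodes were already joined, so the labelling stays safe. Saturate it. □

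**Proposition 5.** *Given a flat cover $R$ of $V$ with boundedly many hidden nodes, one can find a cover of $V$ with hidden nodes $[k]$, or decide that none exists, in time $f(k)n^{O(1)}$.*

*Proof of Theorem 2 from Proposition 5.* Add the nodes of $U$ one at a time, keeping a cover with hidden nodes $[k]$. When $v$ is added, create a copy $h'$ of each $h\in[k]$. Give all the copies to $v$, and give $h'$ to each earlier spouse of $v$ whose label contains $h$. By (1), this is a cover with $2k$ hidden nodes.

Apply Lemma 5 and Proposition 5, and reject if no cover is found. Theorem 1 completes the proof. □

The rest of the section proves Proposition 5.

### 6.2 Cells and classes

Two nodes are *friends* if their $R$-labels meet. Friendship is safe, and spouses are friends. A *track* is the set of nodes with a given $R$-label. Its *cells* are its connected components under the spouse relation.

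**Lemma 6.**

1. *If $v\notin Z$ is above a node of a cell $Z$ and has no spouse in $Z$, then $v$ is above all of $Z$. Hence the cells of a track form a sequence, each entirely below the next.*
2. *The cells can be linearly ordered so that, if $u\lhd v$, the cell of $u$ is not after the cell of $v$.*

*Proof.* The first claim follows from (1), connectedness, and C1.

For the second, draw $Z\to Z'$ if $Z\ne Z'$ and a node of $Z$ is below a node of $Z'$. Call this arc *full* if a node of $Z'$ is above all of $Z$. Any other arc strictly enlarges the $R$-label. So a shortest cycle contains $Z\to Z'\to Z''$ with the second arc full, and there are $u\lhd v\lhd t$ in these cells.

Minimality forces $Z=Z''$. Then $v$ is not above all of $Z$, so it is a friend of $u$ and $t$. This gives $R(u)\subseteq R(v)\subseteq R(t)=R(u)$, contradicting the first claim. □

Suppose that $V$ has a cover with hidden nodes $[k]$. For the analysis, enlarge it by Lemma 5 to a flat cover $L$, maximal for its set of hidden nodes. The intersections of its labels with $[k]$ are nonempty and satisfy C2. We claim that

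$$u\lhd v\text{ in the same cell}\quad\Longrightarrow\quad L(u)\subseteq L(v).\tag{2}$$

Indeed, suppose $u_0\lhd v_0$ are not friends and their labels meet. Then $v_0$ is above the whole cell of $u_0$. By flatness, connectedness and C1, $L(v_0)$ contains all labels of that cell. By Lemma 4, we may therefore safely add to each label those of the nodes below it in its cell. Saturation and maximality give (2).

The *type* of $y$ is $t(y)=(L(y),R(y))$. The *profile* of $v$ consists of four sets:

$$\begin{aligned}Low(v)&=\{t(y):y\unlhd v\},& Rch(v)&=Low(v)\cup\{t(y):y\in sp(v)\},\\ Anc(v)&=\{t(y):y\in an(v)\setminus\{v\}\},& Out(v)&=\{t(y):\text{not }y\lhd v\}.\end{aligned}$$

Along $\lhd$ the first three grow, by (1) and transitivity, and the last shrinks. We order profiles accordingly.

A node is *bottom* if no node below it has the same $L$-label. A cell is *special* if it contains a bottom node or its profile is not constant. By monotonicity along tracks, there are boundedly many special cells.

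Cut the order of Lemma 6 into *windows*: each special cell is a window, and so is each maximal run of other cells. A *class* is the set of nodes with a given window and profile. It is *closed* if it lies in a special cell, and *open* otherwise.

Order the classes linearly, first by window and then by a linear extension of the order of profiles. Write $\kappa<\kappa'$ if $\kappa$ comes first and its profile is at most that of $\kappa'$. This relation is transitive, and it holds whenever a node of $\kappa$ is below a node of another class $\kappa'$. Two distinct classes are *adjacent* if a node of one has a spouse in the other.

For nodes with the same profile, $Low$ and C1 show that the $L$-labels are equal or disjoint, and likewise the $R$-labels. With (2) and flatness, this has three consequences.

- A closed class has one $L$-label.
- An open class consists of an interval of cells on each track it meets. Each cell has one $L$-label, and different cells contain no pair of spouses.
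- The cells of an open class with a given $L$-label form a sequence, each entirely below the next. We call it a *strand*.

A label *crosses* a class if it meets all labels of the class and is contained in none. Adjacent classes $P,Q$ are *exempt* if there are $L$-labels $Y_1,\dots,Y_r$, $r\ge1$, occurring in $Anc(P)\cup Anc(Q)$, such that $Y_1$ crosses $P$, $Y_r$ crosses $Q$, and consecutive $Y_i$ meet without being nested.

In that case, for spouses $u\in P$ and $v\in Q$, choose bottom nodes $y_i$ with labels $Y_i$ among their proper ancestors. Since $u,v$ have no child in $an(u,v)$, C1 shows that

$$\text{consecutive nodes of }u,y_1,\dots,y_r,v\text{ are spouses.}\tag{3}$$

**Lemma 7.**

1. *If $\kappa<\kappa'$, each label of $\kappa$ is disjoint from or contained in each label of $\kappa'$.*
2. *If $\kappa$ is open and $u\notin\kappa$ has a spouse in $\kappa$, then $L(u)$ meets all labels of $\kappa$.*
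3. *Any label of a class meets any label of an adjacent class. They meet in $[k]$ unless the classes are exempt.*
4. *If $P<\kappa<Q$, the classes $P,Q$ are adjacent, and $\kappa$ has several labels, then some label of $Q$ contains all labels of $\kappa$.*
5. *Let $\kappa<Q$, and let some label of $Q$ contain some but not all labels of $\kappa$. If $P,\kappa$ are exempt and $P,Q$ are adjacent, then $P,Q$ are exempt.*

*Proof.* Claim 1 follows from $Low$ and C1. We shall use the following fact.

(∗) If $y,v$ are spouses, $R(y)\subsetneq R(v)$, $t(v)\in Low(x)$ and $t(y)\in Out(x)$, then $x$ has a spouse of type $t(y)$.

To see this, take $v'\unlhd x$ of type $t(v)$, and $y'$ of type $t(y)$ not below $x$. They are friends and neither is below the other, so they are spouses. Now apply (1).

For 2, let $v\in\kappa$ be a spouse of $u$; their tracks differ. If $t(u)\notin Low(\kappa)$, then $Rch$ shows that every node of $\kappa$ has a spouse of type $t(u)$. Otherwise $R(u)\subsetneq R(v)$, and (∗) gives the same conclusion.

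The first part of 3 follows from 2 or flatness if one class has a single label. Otherwise both are open, and they are $<$-incomparable by 1 and 2. Let $u$ in the first class have a spouse in the second. By 2 and C1, $u$ is a spouse of every node of the second. Apply 2 again.

Suppose now that $u\in P$ and $v\in Q$ lie in adjacent classes and have labels that do not meet in $[k]$. These labels meet but are not nested, so $u,v$ are spouses. Take a shortest chain $u,y_1,\dots,y_r,v$ joining them through $[k]$. No inner label is contained in a neighbouring one. Thus $y_1\in sp(u)$ and $y_r\in sp(v)$, and 2 shows that $P,Q$ are exempt.

For 4, take spouses $y\in P$ and $v\in Q$. They lie in different cells, since otherwise $\kappa$ would lie in the same special cell. As $t(y)\in Low(v)$, we get $R(y)\subsetneq R(v)$. If $t(v)\in Low(\kappa)$, then (∗) and 1 put $L(y)$ inside all labels of $\kappa$, which is impossible. Hence $t(v)\in Rch(\kappa)\setminus Low(\kappa)$. So $L(v)$ meets all labels of $\kappa$, and contains them by 1.

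For 5, let $Y_1,\dots,Y_r$ witness that $P,\kappa$ are exempt, and let $T$ be the given label of $Q$. Then $Y_r$ meets $T$ and is not contained in it. By (3), $t(y_r)\in Rch(\kappa)\subseteq Rch(Q)$, and by C1 this type is not in $Low(Q)$. So every node of $Q$ has a spouse with label $Y_r$, and $Y_r$ crosses $Q$. Finally, $Anc(\kappa)\subseteq Anc(Q)$. □

### 6.3 Placing the terminals

The *terminals* are the special cells, the first and last cell of each open class on each track, and the first and last cell of each strand. There are boundedly many; denote them by $z_b$. A *kind* is a nonempty intersection of a class with a terminal. Two kinds, possibly equal, are *matched* if a node of one has a spouse in the other.

The algorithm does not know the cells $z_b$. A *placement* $x$ assigns to each $b$ a cell $x_b$ on the track of $z_b$. By induction along $\pi$, say that $v\in x_b$ *plays* a kind $j\subseteq z_b$ if:

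- for each kind $i$ entirely below $j$, the node $v$ is above a player of $i$;
- for each $L$-label $Y$ occurring in $Anc(j)$, a proper ancestor of $v$ plays a kind containing a bottom node with label $Y$.

Write $Z\ll Z'$ if $Z=Z'$ or every node of $Z'$ is above some node of $Z$. This partial order extends the order of each track.

For an open class $\kappa$ with $s$ strands, let $\kappa(x)$ consist, on each of its tracks, of the cells from the placement of its first terminal to that of its last. Add $s$ *entries* and $s$ *exits*, which are copies of the placed first and last cells of the strands. Order all these elements by $\ll$, except that nothing is below an entry or above an exit. Call this poset $\Pi_\kappa(x)$.

A placement is *good* if the following hold.

**T1.** On each track, the $x_b$ are in the same strict order as the $z_b$. Consecutive cells stay consecutive, and the first and last cells stay fixed.

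**T2.** Every kind has a player, every node of every $x_b$ plays a kind, and any two spouses in placed terminals play matched kinds.

**T3.** If $\kappa$ is open with $s$ strands, then $\Pi_\kappa(x)$ has no antichain of size $s+1$.

The placement $z$ is good; for T3, the strands cover $\Pi_\kappa(z)$.

**Lemma 8.** *From a bounded amount of information about $L$, a good placement can be computed in time $f(k)n^{O(1)}$.*

*Proof.* The information lists the terminals, classes, strands and kinds, with the relations among them used above, and the pairs of bounds chosen below. It does not give the positions of the terminals.

Start with each $x_b$ at the first cell of its track. We keep $x\le z$ coordinatewise. While $x$ is not good, we find some $b$ with $x_b<z_b$ and advance $x_b$ by one cell. The conditions are examined in order.

*T1.* If $z_a<z_b$ but $x_b\le x_a$, advance $b$. If $z_b$ immediately follows $z_a$ but a gap separates $x_a$ from $x_b$, advance $a$. Advance the last terminal of a track until it reaches the last cell.

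*T2.* Suppose that $v\in x_b=z_b$ and that all kinds whose first node precedes $v$ have players. Then $v$ plays the kind containing it. Indeed, each requirement has a witness $y$ in a kind $i\subseteq z_a$. If $x_a=z_a$, then $y$ plays $i$ by induction. If $x_a<z_a$, any player of $i$ is below $y$ and can replace it.

So if some kind has no player, take the one with the earliest first node and advance its terminal. Once all kinds have players, advance $b$ if T2 fails for a node of $x_b$ or for two spouses within $x_b$.

There remain spouses $u\in x_a$ and $v\in x_b$ on different tracks, named so that $R(v)\not\subseteq R(u)$. If they violate T2, advance $b$. To justify this, suppose $x_b=z_b$. Then $x_a<z_a$, and by (1) $v$ is a spouse of every node of $z_a$. The kind containing $v$ is then matched with any kind played by $u$, a contradiction.

*T3.* We use closure under coordinatewise minima, as in [7]. The *shape* of an antichain specifies its entries, its exits, and the tracks $\gamma$ from which it takes one cell $y_\gamma$. There are boundedly many shapes of size $s+1$. By T2, an entry below an exit at $z$ is still below it at $x$, so we discard shapes containing such a pair. Each remaining shape has at least one track, since $z$ is good.

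For a given shape, the tuples $(y_\gamma)$ of pairwise incomparable cells are closed under coordinatewise minimum and maximum. This holds because $y\ll y'$ persists when $y$ is lowered or $y'$ is raised. Each other requirement on the antichain is a lower bound $y_\gamma\ge\phi(x_b)$ or an upper bound $y_\delta\le\psi(x_a)$, with $\phi,\psi$ nondecreasing.

At $z$ no incomparable tuple satisfies all the bounds. Then some single lower bound and single upper bound are already inconsistent. Otherwise, for each lower bound, the least incomparable tuple satisfying it would satisfy all upper bounds, and the maximum of these tuples would satisfy everything. Include one inconsistent pair for each shape in the information.

If this pair is consistent at $x$, then $x_b<z_b$, because $x_a\le z_a$. So advance $b$. To test consistency, start from the least tuple allowed by the lower bound and advance $y_\gamma$ whenever $y_\gamma\ll y_\delta$ for some $\delta\ne\gamma$. When all the chosen pairs are inconsistent, T3 holds. □

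### 6.4 Repairing the labels

Fix a good placement. A finite poset with no antichain of size $s+1$ is a union of $s$ disjoint totally ordered sets [5]. Compute such a partition of each $\Pi_\kappa(x)$ by bipartite matching, and call its parts *paths*. Each path has one entry and one exit. However, the path from the entry of strand $p$ may end at the exit of another strand $\rho(p)$, and the labels must be adjusted to this.

An *item* is a closed class or a strand. Its *entry kind* and *exit kind* are the class itself in the first case, and its first and last cells in the second. Item $i$ *feeds* item $j$ if every player of the entry kind of $j$ is above a player of the exit kind of $i$. To *reconnect* an open class is to give each strand $p$ the exit kind of $\rho(p)$.

**Lemma 9.** *After all open classes are reconnected, the items can be given labels $\Lambda$, each meeting $[k]$, such that distinct items of one class have disjoint labels and:*

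- *(a) if $\kappa<\kappa'$, each label of $\kappa$ is disjoint from or contained in each label of $\kappa'$;*
- *(b) labels of items in adjacent classes meet, meet in $[k]$ unless the classes are exempt, and are equal if they were equal under $L$;*
- *(c) if labels of items in distinct nonadjacent classes meet, the classes are $<$-comparable and the lower item feeds the higher.*

*Proof.* Before any reconnection, $L$ has these properties by Lemma 7 and C1. Reconnect the classes in their linear order. We also maintain that labels of classes not yet reached meet exactly when they do under $L$.

Let $\kappa$ be the next class, with current labels $T_1,\dots,T_s$. We may assume $s\ge2$. Consider the sets formed by a union of some $T_p$ and a part disjoint from all $T_p$. On these, let $\varphi$ replace each $T_{\rho(p)}$ by $T_p$. This map preserves inclusion, meeting, and meeting in $[k]$. By (a), it can be applied to every label of every class $Q>\kappa$, and we do so.

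Only an item $j$ of such a class $Q$ whose label contains some but not all $T_p$ needs attention. An item whose label contains them all keeps its label, and keeps being fed by all strands of $\kappa$ if it was before. Compare $j$ with another item $i$, of class $P$.

*Case 1: $P>\kappa$, or the label of $i$ misses every $T_p$.* Both labels are transformed by $\varphi$, so all properties persist.

*Case 2: $P$ is adjacent to $\kappa$, and Case 1 does not apply.* The label of $i$ meets every $T_p$. So it differs from the label of $j$, and meets it before and after the change. Neither $P<Q$ nor $Q<P$ holds, by (a) and transitivity. Hence $P,Q$ are adjacent by (c).

If they are not exempt, neither are $P,\kappa$, by Lemma 7(5) and the additional invariant. Then the label of $i$ meets every $T_p$ in $[k]$, so (b) persists.

*Case 3: all other items.* By (c), either $i$ is a strand $p$ of $\kappa$, or $P<\kappa$ and $i$ feeds a strand $p$ whose label contains its own. The classes $P,Q$ are not adjacent. For $P=\kappa$ this follows from (b), and for $P<\kappa$ from Lemma 7(4) and the additional invariant.

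After the change, the two labels meet only if the old label of $j$ contained $T_{\rho(p)}$. The new label then contains that of $i$. Strand $\rho(p)$ fed $j$, so the path from entry $p$ to exit $\rho(p)$ shows that $i$ now feeds $j$.

Meeting changes only in Case 3, so the additional invariant persists. □

A node of $\kappa(x)$ *carries* the strand whose entry begins its path. A node of a placed special cell carries the closed classes that it plays. By T1 and T2, every node carries an item. Let $M(v)$ be the union of the labels $\Lambda$ of the items carried by $v$.

**Lemma 10.** *The labelling $M(v)\cap[k]$ is safe and satisfies C2.*

*Proof.* Let $u,v$ be nonfriends carrying items $i,j$ whose labels meet. We show that, up to symmetry,

$$u\lhd v\quad\text{and}\quad\Lambda(i)\subseteq\Lambda(j).\tag{4}$$

By Lemma 6, $u\lhd v$ holds as soon as $v$ is above some node of the cell of $u$. If $i,j$ are in one class, then $i=j$ and the two cells lie on one path. If their classes are distinct and nonadjacent, use (c) and (a).

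Suppose that the classes are adjacent. Their original parts on the tracks of $u$ and $v$ consist of nonfriends with meeting $L$-labels. So one part, say that on the track of $u$, is entirely below the other. The players of the first kind of the upper part are then above players of the last kind of the lower part. This and (a) give (4).

Suppose (4) holds and $u$ lies in a placed special cell. The whole cell is below $v$, and each of its closed classes has a player. So every label of such a class that meets $\Lambda(j)$ is contained in it. These classes are connected by adjacency, so (b) gives $M(u)\subseteq\Lambda(j)$. Thus $M(u)\subseteq M(v)$ in all cases, and $M$ is safe by Lemma 4. Its intersection with $[k]$ is safe too.

Now let $u,v$ be spouses. They carry a common item or items of adjacent classes. Within one cell this follows from the construction and T2.

If their cells differ, name them so that $R(v)\not\subseteq R(u)$. If $u$ is not in a placed terminal, replace it by a node of the next one on its track. If $v$ is not, replace it by a node of the previous one. By T1 the replacements stay in the same sets $\kappa(x)$. By (1) and C1 for $R$ they are still spouses, so T2 applies.

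Bottom nodes with the same $L$-label $Y$ are spouses and lie in closed classes. By (b), these classes have a common final label $Y^*$. We claim that any final labels of two adjacent classes $P,Q$ are connected, by successive meetings in $[k]$, through sets $Y^*$ with $Y$ occurring in $Anc(P)\cup Anc(Q)$.

Take spouses $u_0\in P$ and $v_0\in Q$, and use induction on $|an(u_0,v_0)|$. If $P,Q$ are not exempt, apply (b). Otherwise apply the induction hypothesis to the steps of (3), which have smaller ancestor sets, and concatenate.

Finally, a node carrying an item of $P$ plays a kind of $P$ or is above a player of one. So for each $Y$ occurring in $Anc(P)$ it has an ancestor whose $M$-label contains $Y^*$. The claim therefore gives C2. □

*Proof of Proposition 5.* Try all the boundedly many values of the information in Lemma 8, abandoning a trial if a terminal runs off its track or the construction fails. Compute the placement and the paths.

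Then try all assignments of nonempty subsets of $[k]$ to the items, giving each node the union over the items it carries. Safety and C2 can be tested in polynomial time. If both hold, saturate and return the cover.

Every output is a cover with hidden nodes $[k]$. If such a cover exists, Lemmas 8–10 show that some trial succeeds. □

## 7 Conclusions

The supports of the fast closure determine which inseparable variables must be confounded. They also yield orderings, any one of which leads to a perfect map with the fewest hidden variables whenever a perfect map exists. Finding that map from $J_*$ is NP-hard in general and fixed-parameter tractable in the number of hidden variables.

The function $f$ obtained here is very large, and the algorithm of Section 6 is not meant for practical use as it stands. The best possible dependence on $k$ is left open.
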